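# Approximate probability samples for most studies: combining sparse non-ignorable selection models with randomly chosen survey questions

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that combine electronic health records (EHR) with a probability survey usually assume that selection is ignorable given the survey variables, or that the selection model is identified. We show that neither is needed for most of a list of studies, if the survey measures the variables of $k$ studies drawn at random from the list.

Let the EHR and the survey have sizes $n$ and $m$. Let selection follow an $s$-sparse logistic model, trimmed so that the weights are bounded, in $d$ EHR variables that may include treatments and outcomes absent from the survey. Suppose that $s\log(dm)\ll k\ll m/\log^2m$ and $m\ll n$. When the survey is a simple random sample, we select one set of nearly $m$ EHR records that, for all but a vanishing fraction of the studies, is close in total variation to a simple random sample from the population. This holds for categorical studies with a fixed number of cells whose probabilities are bounded below. For bounded design weights, and average treatment effects that are smooth functions of finitely many bounded moments, a penalized bias-reduced estimator gives valid root-$m$ Wald intervals for all but a vanishing fraction of the studies.

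The threshold is sharp in the worst case. If $d\ge m^2$ and $s\log d\ll m$, no survey of $O(s\log d)$ listed studies permits root-$m$ estimation for all but a vanishing fraction. The guarantees do not cover a prespecified study, and the procedures require a search over sparse models.

## 1 Introduction

An EHR biobank supports thousands of studies, each with its own treatment, outcome and confounders. Its patients do not represent the population. A probability survey does, but it can measure only a small part of what the EHR records.

Du, Shi, Zeng and Mukherjee (2024) combine the two sources to estimate an average treatment effect (ATE). They build on Chen, Li and Wu (2020), Yang, Kim and Song (2020), and the bias-reduced estimation of Vermeulen and Vansteelandt (2015). Their doubly robust (DR) estimator uses a sparse selection model and assumes selection exchangeability given covariates recorded in both samples. They close by asking for methods that allow different covariates in the two samples. In related one-sample problems, Liu, Wang and Wang (2023) and Gu et al. (2026) greatly weaken the conditions on working models, but retain exchangeability.

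Exchangeability is hard to defend for an EHR, because people enter it through their diseases and treatments. Methods for non-ignorable selection replace it with conditions that identify the selection model (Kott and Chang, 2010; Liu, Yuan, Li and Wu, 2024). The recent semiparametric method of Lee, Morikawa and Kim (2026) needs a known instrument, a completeness condition and a scalar outcome tilt. These conditions are out of reach when selection depends on an unknown subset of thousands of variables that the survey lacks.

We ask how many questions the survey must share with the EHR before the EHR can serve as a probability sample for the remaining studies. When the questions are randomized, the answer is the description length of the selection mechanism. Assuming bounded weights and the growth conditions in the abstract, we make three contributions.

1. Given a simple random survey, we select EHR records that approximate a simple random sample in total variation for most categorical studies without rare cells (Theorem 1). Every test and interval for a probability sample then carries over to those studies, at essentially the full survey size.
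2. We give an estimator of the DR form that allows design weights and smooth functions of bounded moments (Theorem 2). Its Wald intervals are valid for most studies, although the selection model need not be identified.
3. We prove a matching lower bound on the number of surveyed studies when $d\ge m^2$ (Theorem 3).

Treating questions as a sample has precedents. Dwork et al. (2009) show that a synthetic database fitted to random queries answers most other queries, and Chen (2023) analyzes synthetic control by online regression across periods. For simulated respondents, Huang, Wu and Wang (2025) obtain average coverage over random questions by widening intervals until they absorb the bias. Fan et al. (2026) transfer information between questions under structural conditions. Rivers (2007) and Meng (2022) propose subsampling a non-probability sample. To our knowledge, neither the equivalence with a probability sample nor its threshold was known.

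The proofs borrow the index of resolvability (Barron and Cover, 1991) and the chain-rule analysis of Bayes prediction (Barron, 1998). We apply the chain rule across variables, as D'Amour et al. (2021) do in their study of overlap. We also use pairwise comparisons as in $\rho$-estimation (Baraud, Birgé and Sart, 2017) and an Occam bound (Blumer et al., 1987).

Section 2 describes the methods and Section 3 their computation. Section 4 states the theorems, and Section 5 concludes. Proofs are in the supplementary materials.

## 2 Proposed method

Let $Z$ be a person's complete record, with values in a standard Borel space and population law $Q$. Write $Qh=\int h\,dQ$. A person with record $z$ enters the EHR with probability $\pi_B(z)>0$. Let $\rho=Q\pi_B$, and let $P$ be the law of an EHR record. Then
$$w_0=dQ/dP=\rho/\pi_B .$$
Since $Z$ contains treatments and outcomes, this allows non-ignorable selection.

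There is a finite list of studies, of any length, with a probability distribution $\Pi$ on it. Fractions of studies are measured by $\Pi$. Study $j$ uses variables $O_j(Z)$, consisting of a treatment, an outcome and confounders. It has a summary $f_j\in\mathbb R^q$, which is a known function of $O_j$ with Euclidean norm $|f_j|\le1$.

**Assumption 1.** For a known $M\ge1$:

(a) The EHR records $Z_1,\dots,Z_n$ are i.i.d. from $P$, and $w_0\le M$.

(b) The survey weights and records $(D_i,A_i)$, $i\le m$, are i.i.d., with $m\ge3$, $0\le D_i\le M$ and $E\{D_ih(A_i)\}=Qh$ for bounded $h$.

(c) Studies $J_1,\dots,J_k$ are i.i.d. from $\Pi$. The survey observes only $D_i$ and $O_{J_1}(A_i),\dots,O_{J_k}(A_i)$.

(d) The three collections in (a)–(c) are independent.

The survey is a *simple random sample* if $D_i\equiv1$. Write $A=(A_1,\dots,A_m)$, $P_nh=n^{-1}\sum_ih(Z_i)$ and $Q_mh=m^{-1}\sum_iD_ih(A_i)$.

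Our procedures use an independent uniform draw $t\in\{0,\dots,k-1\}$, and we evaluate them on an independent study $J\sim\Pi$. Let $\mathcal G$ consist of the EHR, $J_1,\dots,J_k$, $t$ and $J$. A distance between two random objects always means the distance between their conditional laws given $\mathcal G$.

A working selection model is a finite set $\mathcal W$ of functions of $Z$ with values in $(0,M]$. It comes with penalties $K(w)$ satisfying $\sum_we^{-K(w)}\le1$. The description length of the selection mechanism is
$$\mathcal K=\min_{w\in\mathcal W}\Big[1+K(w)+m\,P\{(w-w_0)^2/w\}\Big].\tag{1}$$
Let $w^*$ attain the minimum. The last term allows misspecification.

### 2.1 Identification

**Assumption 2.** The ATE of study $j$ is $\theta_j=H_j(Qf_j)$ for a known measurable $H_j$. On a ball of fixed radius about $Qf_j$, $H_j$ is twice continuously differentiable, and both derivatives are bounded by a fixed constant.

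Suppose that consistency, treatment exchangeability and treatment positivity hold in the population. For a categorical study with cell probabilities bounded below, Assumption 2 holds with $f_j$ the cell indicators and $H_j$ the g-formula. It also covers bounded continuous variables with linear outcome models and well-conditioned designs. No exchangeability is assumed within the EHR.

An individual $\theta_j$ need not be identified. The following result, for known $P$, explains why most can still be recovered.

Let $P_w$ be the probability law proportional to $wP$. Consider drawing $w$ with probability proportional to $e^{-K(w)}$, and then $m$ records from $P_w$. Condition these records on giving the survey's answers for $J_1,\dots,J_t$, and let $A^*$ be a draw from the conditional law.

**Proposition 1.** Under Assumption 1 with a simple random survey,
$$E\,\mathrm{TV}\{O_J(A^*),O_J(A)\}\le\sqrt{\mathcal K/(2k)} .$$

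Here $O_J(A)$ is the whole data set that the survey would have produced for study $J$, and its variables are unrestricted. This construction needs conditional laws of $P$ given many variables. The methods below avoid estimating them.

### 2.2 Existing estimators

Let $O$ collect the surveyed variables. With correct working models, the usual regression, weighting and DR estimators of $QY_j$ target $Q\{E_P(Y_j\mid O)\}$. This can be wrong for every unsurveyed outcome, even when one variable drives selection.

For example, let $U$ be a fair sign under $P$, recorded only in the EHR, and let $w_0=1+U/2$. Let $Y_j=U\xi_j$, where the $\xi_j$ are independent signs with mean $\kappa=(4k)^{-1/2}$, independent of $U$. Then $QY_j=\kappa/2$, while the target above is $(\kappa/2)P\{E_P(U\mid O)^2\}$ for unsurveyed $j$. With $I$ denoting mutual information under $P$, Pinsker's inequality gives
$$P\{E_P(U\mid O)^2\}\le2I(U;O)\le2k\kappa^2=1/2 .$$
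The absolute bias is therefore at least $1/(8\sqrt k)$. When $k=o(m)$, root-$m$ intervals for that target have vanishing coverage of $QY_j$.

### 2.3 Selecting a subsample

For an $m$-tuple of records $a$, let $S_j(a)=m^{-1/2}\sum_if_j(a_i)$. Put
$$\Gamma=\frac mn+\frac{kq\log^2m}{m},\qquad \sigma=\Gamma^{1/4}.$$

**Algorithm 1.**

1. For $l\le t$, set $y_l=S_{J_l}(A)+\sigma G_l$, with independent $G_l\sim N(0,I_q)$.
2. Draw $w\in\mathcal W$ and indices $i_1,\dots,i_m\le n$, with repetitions allowed, with probability proportional to
$$e^{-K(w)}\prod_{r=1}^m\frac{w(Z_{i_r})}{nP_nw}\;\exp\Big\{-\frac1{2\sigma^2}\sum_{l\le t}\big|y_l-S_{J_l}(Z_{i_1},\dots,Z_{i_m})\big|^2\Big\}.$$
3. Output $A^*=(Z_{i_1},\dots,Z_{i_m})$.

The output consists of complete EHR records, and the same records serve every study.

### 2.4 Estimating nuisance parameters

Our second method uses the whole EHR. Let $F_t$ stack $f_{J_1},\dots,f_{J_t}$. Fit the ridge regression
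$$g_{t,j}=\hat\beta F_t,\qquad\hat\beta=\arg\min_\beta\{P_n|f_j-\beta F_t|^2+\|\beta\|_F^2\},$$
with $g_{0,j}=0$, and put $r_{t,j}=f_j-g_{t,j}$. The estimator has the DR form
$$\hat\mu_j=Q_mg_{t,j}+P_n(\hat w\,r_{t,j}),\qquad\hat\theta_j=H_j(\hat\mu_j).\tag{2}$$

Bias-reduced estimation usually sets the gradient of the bias to zero, because the bias itself cannot be estimated. Here it can be estimated on the surveyed studies, by predicting each one from its predecessors.

Write $r_l=r_{l-1,J_l}$. For $w,w'\in\mathcal W$, define
$$x_l=\sqrt m\,P_n\{(w-w')r_l\},\qquad v_l=\frac{x_l}{\max(1,|x_l|)},\qquad h=\sum_{l=1}^kv_l^\top r_l,$$
$$\Delta(w,w')=\sqrt m\,\Big[P_n\Big\{\frac{w+w'}2\,h\Big\}-\frac1m\sum_{i=1}^m\mathrm{clip}\{D_ih(A_i)\}\Big],$$
where clip truncates at $\pm16M^2\sqrt m$. With $\lambda=41M^2$, let
$$\hat w\in\arg\min_{w\in\mathcal W}\ \max_{w'\in\mathcal W}\{\Delta(w,w')+\lambda K(w)-\lambda K(w')\}.\tag{3}$$

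Without the two truncations, (3) would minimize the penalized sum of squared estimated biases,
$$\tfrac m2\sum_l|P_n(wr_l)-Q_mr_l|^2+\lambda K(w).$$

### 2.5 Extension to high-dimensional settings

Let $X=X(Z)\in[-1,1]^d$ contain an intercept and any functions of the EHR record, and suppose that $\rho$ is known. The *sparse logistic model* is
$$w_0=w_\alpha:=\min\{M,\ \rho+e^{\alpha^\top X}\},\qquad\|\alpha\|_0\le s\le m,\quad\|\alpha\|_\infty\le m.\tag{4}$$
Equivalently, $\pi_B=\max\{\rho/M,\ \mathrm{expit}(\log\rho-\alpha^\top X)\}$.

Index $\mathcal W$ by all $\alpha$ with coordinates in $m^{-2}\mathbb Z\cap[-m,m]$, and set $K=1+\|\alpha\|_0\log(6dm^3)$. At most $(2dm^3)^i$ such vectors have $i$ nonzero coordinates, so $\sum e^{-K}\le1$.

Rounding the true $\alpha$ toward zero changes $\log w_\alpha$ by at most $1/m$. The rounded weight thus satisfies $(w-w_0)^2/w\le2w_0/m^2$. Under (4),
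$$\mathcal K\le3+s\log(6dm^3).\tag{5}$$
This bound needs no minimum signal strength, no design condition on $X$, and no knowledge of $s$.

## 3 Computation

One block Cholesky factorization of $P_nF_kF_k^\top+I$ gives all the residuals $r_l$. Given $\hat w$, estimator (2) is ridge calibration, so one vector of EHR weights serves all studies.

Criterion (3) compares all pairs in $\mathcal W$, and Algorithm 1 samples from a large finite distribution. Both are finite procedures, but we do not claim that either runs in polynomial time.

## 4 Asymptotic properties

Below, $C$ depends only on $M$. The limits are taken under the following condition, in which the laws, the list and the model may all vary with $m$.

**Assumption 3.** $M$ and $q$ are fixed, $\mathcal K=o(k)$, $k\log^2m=o(m)$ and $m=o(n)$.

Under model (4), the condition $\mathcal K=o(k)$ follows from $s\log(dm)=o(k)$.

### 4.1 Asymptotic properties of the subsample

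Let $W(S,S')$ be the infimum of $E\min(|S-S'|,1)$ over couplings. Let $A_\delta$ and $A^*_\delta$ result from deleting each record independently with probability $\delta\in(0,1)$.

**Theorem 1.** Suppose that Assumption 1 holds with a simple random survey, and let $A^*$ be the output of Algorithm 1.

(a) We have
$$E\,W\{S_J(A^*),S_J(A)\}\le\sqrt{\mathcal K/k}+C\sqrt q\,\Gamma^{1/4}.$$

(b) Suppose also that each $O_j$ takes $q$ values, each with population probability at least $\gamma>0$, and that $f_j$ is the vector of their indicators. Then
$$E\,\mathrm{TV}\{O_J(A^*_\delta),O_J(A_\delta)\}\le\sqrt{\mathcal K/k}+C\sqrt{\frac q{\delta\gamma}}\;\Gamma^{1/4}.$$

Under Assumption 3 with $\gamma$ fixed, both bounds vanish, even if $\delta\to0$ sufficiently slowly.

The sample $A_\delta$ is i.i.d. from the population, with expected size $(1-\delta)m$. Call the bound in (b) $\epsilon^3$. By Markov's inequality, with probability at least $1-\epsilon$ over the EHR, the questionnaire and $t$, all but a fraction $\epsilon$ of the studies have distance at most $\epsilon$.

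For each such study, every interval has coverage within $\epsilon$ of its coverage under probability sampling. The same holds for the size and power of every test. The analyst makes no adjustment for selection or for estimating it.

### 4.2 Asymptotic properties of the bias-reduced estimator

Write $g=g_{t,J}$, and define the remainder $R$ by
$$\hat\mu_J-Qf_J=(Q_m-Q)g+R .$$
Given $\mathcal G$, the first term is a centered i.i.d. average. Let $V$ be the conditional variance of $D_1\nabla H_J(Qf_J)^\top g(A_1)$. Let $\hat V$ be the sample variance of $D_i\nabla H_J(\hat\mu_J)^\top g(A_i)$.

**Theorem 2.** Suppose that Assumption 1 holds, and put $\epsilon_m=\mathcal K/k+m/n+kq\,e^{-n/(16k)}$.

(a) We have $E\min(m|R|^2,1)\le C\epsilon_m$. For every $x>0$,
$$\Pr\{\sqrt m\,|\hat\mu_J-Qf_J|\ge x\}\le C(x^{-2}+\epsilon_m).$$

(b) Suppose also that Assumptions 2 and 3 hold, and fix $z,V_0>0$. Given $\mathcal G$, the interval
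$$\hat\theta_J\pm z\sqrt{\max(\hat V,V_0)/m}$$
covers $\theta_J$ with probability at least $2\Phi(z)-1-o_p(1)$. On $\{V\ge V_0\}$ its coverage is $2\Phi(z)-1+o_p(1)$.

As in ordinary bias-reduced estimation, the variance ignores the estimation of $\hat w$. The floor $V_0$ handles studies whose prediction $g$ is nearly constant.

### 4.3 Necessity of the number of questions

**Theorem 3.** Let $M\ge5$, $0<\rho\le1/2$, $2\le s\le m$, $k\le m$ and $d\ge8k$. There are an EHR law $P$, predictors $X$ and a list of studies, with $\Pi$ uniform, having the following property.

Take any rule that chooses $k$ listed studies before the survey, possibly at random or using the EHR. Take any estimators $\tilde\theta_j$, which may even know $P$ and the exact population law of the surveyed variables. Then some population satisfying (4) has
$$\Pr\Big\{|\tilde\theta_J-\theta_J|\ge\frac1{10\sqrt{s\log_2d}}\Big\}\ge\frac1{12}\min\Big\{1,\frac{(s-1)\lfloor\log_2(d/4k)\rfloor}{k}\Big\}.$$
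In this population each study has a randomized binary treatment, a binary outcome, and cell probabilities of at least $1/25$.

Suppose that $d\ge m^2$, $s\log d=o(m)$ and $k=O(s\log d)$. A nonvanishing fraction of the ATEs then have errors far larger than $m^{-1/2}$. Hence no method can achieve the conclusions of Theorem 1(b) or Theorem 2(b).

The ATEs in Theorem 3 are means of bounded variables. If $d,n\ge m^2$, Theorem 2(a) and (5) bound the displayed probability for our estimator by $Cs\log d/k$. The minimax fraction of such failures is therefore of exact order $\min(1,s\log d/k)$.

## 5 Conclusion

A survey need not contain the variables that drive selection. Under a sparse selection model and the conditions above, slightly more than order $s\log(dm)$ randomly chosen studies let the EHR stand in for a probability sample on most others.

The results have limits. They do not say which studies are the exceptions. For a survey whose questions were not randomized, Assumption 1(c) is a substantive assumption. The selection model must be accurate to $o(k/m)$ in the distance used in (1), and the EHR must be much larger than the survey. Fast algorithms and numerical evaluation remain open.

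# Supplementary materials

## S1 Proof of theorems

We use four published results. Here $W_2$ is the quadratic Wasserstein distance.

* **Zhai (2018).** For i.i.d. centered vectors in $\mathbb R^p$ with covariance $\Sigma$ and norm at most $b$, the sum of $m$ of them, divided by $\sqrt m$, is within $5\sqrt p\,b(1+\log m)/\sqrt m$ of $N(0,\Sigma)$ in $W_2$.
* **Powers and Størmer (1970).** For positive semidefinite matrices, $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_F^2$ is at most the trace norm of $\Sigma_1-\Sigma_2$.
* **Bernstein's inequality** (Boucheron et al., 2013, Theorem 2.10). For i.i.d. $U_i\le b$, the sum $\sum_{i\le m}(U_i-EU_i)$ exceeds $\sqrt{2mx\,EU_1^2}+bx/3$ with probability at most $e^{-x}$.
* **Matrix Chernoff bound** (Tropp, 2012). Take $n$ i.i.d. positive semidefinite $p\times p$ matrices with mean $I$ and norm at most $b$. Their average dominates $I/2$ except with probability at most $pe^{-n/(8b)}$.

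Throughout, $F=F_k\in\mathbb R^{kq}$, so $|F|\le\sqrt k$.

### S1.1 A chain rule across studies, and proof of Proposition 1

Let $A$ and $A'$ be random $m$-tuples of records whose laws do not depend on the questionnaire. Suppose that each study has a Markov kernel turning a tuple into a *report*, and that reports are independent given the tuple.

Given the questionnaire, let $\mu$ and $\nu$ be the laws of the $k$ reports on $A$ and on $A'$. Draw $A^*$ from the law of $A'$ conditioned on its first $t$ reports being those observed on $A$. Let $\tau$ be the total variation distance between fresh reports of study $J$ on $A^*$ and on $A$.

**Lemma S1.** $E\tau\le\{E\,\mathrm{KL}(\mu\|\nu)/(2k)\}^{1/2}$.

*Proof.* The distance depends on the studies only through $(J_1,\dots,J_t,J)$. We may therefore replace $J$ by $J_{t+1}$ in its expectation.

Given the observed reports $y_{1:t}$, the two fresh reports then have laws $\mu(dy_{t+1}\mid y_{1:t})$ and $\nu(dy_{t+1}\mid y_{1:t})$. In both cases $y_{1:t}$ is distributed according to $\mu$. Convexity and the inequalities of Pinsker and Jensen give
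$$2(E\tau)^2\le\frac1k\sum_{t=0}^{k-1}E\,\mathrm{KL}\{\mu(dy_{t+1}\mid y_{1:t})\,\|\,\nu(dy_{t+1}\mid y_{1:t})\}.$$
By the chain rule, the sum equals $E\,\mathrm{KL}(\mu\|\nu)$. ∎

For $\Lambda=P$ or $P_n$, let $\Lambda_w$ be the probability law proportional to $w\Lambda$. Then
$$(\Lambda w_0)\,\mathrm{KL}(\Lambda_{w_0}\|\Lambda_w)\le\Lambda\{w_0\log(w_0/w)-w_0+w\}\le\Lambda\{(w-w_0)^2/w\}.\tag{S1}$$
The first inequality is $a\log(a/b)-a+b\ge0$ with $a=\Lambda w_0$ and $b=\Lambda w$. The second follows from $\log x\le x-1$.

For Proposition 1, let the report of study $j$ be the whole data set $O_j(\cdot)$. The law of $A'$ dominates $e^{-K(w^*)}P_{w^*}^m$. Data processing and (S1) give
$$\mathrm{KL}(\mu\|\nu)\le K(w^*)+m\,\mathrm{KL}(Q\|P_{w^*})\le\mathcal K,$$
and Lemma S1 finishes the proof. ∎

### S1.2 Proof of Theorem 1

We may assume that $\Gamma\le1$. Since $Pw_0=1$ and $Pw_0^2\le M$, the event $\mathcal E_0=\{P_nw_0\ge1/2\}$ fails with probability at most $4M/n$. Write $\hat Q_0=(P_n)_{w_0}$ and $\hat Q_*=(P_n)_{w^*}$.

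Condition on the EHR. Let the report of study $j$ be $S_j(\cdot)+\sigma G$. Generate $A'$ by drawing $w$ with probability proportional to $e^{-K(w)}$, and then $m$ records from $(P_n)_w$. Algorithm 1 is exactly the construction in Lemma S1.

**Step 1: the divergence of the reports.** Put $S(a)=m^{-1/2}\sum_iF(a_i)$. Given the EHR and the questionnaire, let $\omega$ be the $W_2$ distance between the laws of $S(A)$ and $S(A^\circ)$, where $A^\circ\sim\hat Q_0^m$. Fix a coupling of $A$ and $A^\circ$ that attains it. Compare two laws for $(A^\circ,A,y)$:

* Under the first, $(A^\circ,A)$ follows this coupling and $y\sim N\{S(A),\sigma^2I\}$.
* Under the second, $A^\circ\sim\hat Q_*^m$, the law of $A$ given $A^\circ$ is unchanged, and $y\sim N\{S(A^\circ),\sigma^2I\}$.

The first $y$-marginal is $\mu$, and $\nu$ dominates $e^{-K(w^*)}$ times the second. The chain rule and data processing yield
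$$\mathrm{KL}(\mu\|\nu)\le K(w^*)+m\,\mathrm{KL}(\hat Q_0\|\hat Q_*)+\omega^2/(2\sigma^2).\tag{S2}$$
By (S1), the expectation of the first two terms on $\mathcal E_0$ is at most $2\mathcal K$.

**Step 2: the cost of a finite EHR.** Let $H$ be a vector function with $|H|\le b$. Since $\hat Q_0H-QH=P_n\{w_0(H-QH)\}/P_nw_0$,
$$E\{|\hat Q_0H-QH|^2;\mathcal E_0\}\le4Mb^2/n.\tag{S3}$$

Let $\Sigma$ and $\hat\Sigma$ be the covariances of $F$ under $Q$ and $\hat Q_0$. We have
$$\|\hat\Sigma-\Sigma\|_F\le\|(\hat Q_0-Q)FF^\top\|_F+2\sqrt k\,|(\hat Q_0-Q)F|.$$
Applying (S3) to $F$ and to $FF^\top$ gives $E\{\|\hat\Sigma-\Sigma\|_F;\mathcal E_0\}\le6k\sqrt{M/n}$.

Couple $N(0,\Sigma)$ and $N(0,\hat\Sigma)$ through one standard normal vector. By the Powers–Størmer inequality, their squared $W_2$ distance is at most $\sqrt{kq}\,\|\hat\Sigma-\Sigma\|_F$. Apply Zhai's theorem to both centered sums, with $p=kq$ and $b=2\sqrt k$. The triangle inequality gives
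$$\omega^2\le m|(\hat Q_0-Q)F|^2+Ck^2q\log^2m/m+3\sqrt{kq}\,\|\hat\Sigma-\Sigma\|_F .$$
Since $2\sqrt{kq/n}\le kq/m+m/n$, we obtain $E(\omega^2;\mathcal E_0)\le Ck\Gamma$. Lemma S1, (S2) and Jensen's inequality now give
$$E\tau\le\sqrt{\mathcal K/k}+C\sqrt\Gamma/\sigma+4M/n\le\sqrt{\mathcal K/k}+C\Gamma^{1/4}.\tag{S4}$$

**Step 3: part (a).** Given $\mathcal G$, couple $S_J(A)+\sigma G$ and $S_J(A^*)+\sigma G^*$ so that they agree with probability $1-\tau$. Extend the coupling to the four summands. When the two sums agree,
$$|S_J(A)-S_J(A^*)|\le\sigma(|G|+|G^*|).\tag{S5}$$
The right side has mean at most $2\sigma\sqrt q$. Together with (S4), this proves (a).

**Step 4: part (b).** Both tuples are exchangeable given $\mathcal G$. After deletion, each data set is therefore uniformly ordered given its cell counts, so it suffices to compare the counts.

Before deletion the counts are $N=\sqrt mS_J(A)$ and $N^*=\sqrt mS_J(A^*)$. Deletion replaces each $N_c$ by an independent $\mathrm{Bin}(N_c,1-\delta)$ variable, and likewise for $N^*$.

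The likelihood ratio of $\mathrm{Bin}(i,1-\delta)$ to $\mathrm{Bin}(i+1,1-\delta)$ at $y$ is $(i+1-y)/\{(i+1)\delta\}$. Their chi-square divergence is thus at most $1/\{(i+1)\delta\}$. Let $d_H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$, whose square is at most the chi-square divergence. Summing over consecutive $i$ gives
$$d_H\{\mathrm{Bin}(N_c,1-\delta),\mathrm{Bin}(N_c^*,1-\delta)\}\le\frac{2|\sqrt{N_c}-\sqrt{N_c^*}|}{\sqrt\delta}\le\frac{2|N_c-N_c^*|}{\sqrt{\delta N_c}} .$$

Now $\mathrm{TV}\le d_H$, and $d_H^2$ is subadditive over products. If $\min_cN_c\ge\gamma m/2$, the counts after deletion are therefore within
$$\sqrt{8/(\delta\gamma)}\;|S_J(A)-S_J(A^*)|$$
in total variation, given $(N,N^*)$. By Chebyshev's inequality, the condition on $N$ fails with probability at most $4q/(\gamma m)$.

Averaging over the coupling in (S5) bounds the distance in (b) by
$$\tau+2\sigma\sqrt{8q/(\delta\gamma)}+4q/(\gamma m).$$
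Put $x=\sigma\sqrt{q/(\delta\gamma)}$. The claim is trivial if $x>1$. Otherwise $\Gamma\ge1/m$ gives $q/(\gamma m)\le x^2\le x$, and (S4) proves (b). ∎

### S1.3 Proof of Theorem 2

**Step 1: the residuals are nearly orthogonal.** In $L^2(P_n)\oplus\mathbb R^{kq}$, pair each coordinate of $F$ with its standard basis vector. This gives $k$ blocks of $q$ vectors.

Subtract from block $l$ its projection on the earlier blocks. This projection is the ridge regression of Section 2.4. What remains consists of the coordinates of $r_l$, each paired with its coefficient vector in terms of $F$.

The resulting blocks are orthogonal. A combination of block $l$ with coefficients $v_l$ has squared norm at most $P_n(v_l^\top f_{J_l})^2+|v_l|^2\le2|v_l|^2$. For any $v\in\mathbb R^{kq}$, write $h_v=\sum_lv_l^\top r_l=b_v^\top F$. Then
$$P_nh_v^2+|b_v|^2\le2|v|^2.\tag{S6}$$

Let $u_l=\sqrt m\{P_n(w^*r_l)-Qr_l\}$ and $e=P_n(w_0F)-QF$. We have
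$$v^\top u=\sqrt m\,[P_n\{(w^*-w_0)h_v\}+b_v^\top e].$$
By Cauchy–Schwarz and (S6), $|u|^2\le2m\{P_n(w^*-w_0)^2+|e|^2\}$. Since $w^*\le M$ and $E|e|^2\le Mk/n$,
$$E|u|^2\le2M(\mathcal K+km/n).\tag{S7}$$

Let $\Psi=PFF^\top+I$. Apply the matrix Chernoff bound to $\Psi^{-1/2}\{F(Z_i)F(Z_i)^\top+I\}\Psi^{-1/2}$, whose norm is at most $2k$. The event
$$\mathcal E=\{\Psi\preceq2(P_nFF^\top+I)\}$$
fails with probability at most $kqe^{-n/(16k)}$. On $\mathcal E$, given the EHR and the questionnaire,
$$E\{D_1^2h_v(A_1)^2\}\le M^2Ph_v^2\le4M^2|v|^2.\tag{S8}$$

**Step 2: the fit on the surveyed studies.** Let $x(w)$, $v(w)$ and $h_w$ be the quantities of Section 2.4 for the pair $(w,w^*)$. Put
$$\eta_w=\sqrt m\,\Big[\frac1m\sum_i\mathrm{clip}\{D_ih_w(A_i)\}-Qh_w\Big].$$

Condition on an EHR and a questionnaire in $\mathcal E$. Since $(|a|-b)_+\le a^2/(4b)$, (S8) gives $E\eta_w\le|v(w)|^2/16$. By Bernstein's inequality, except with probability $e^{-y}$,
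$$\eta_w-E\eta_w\le\sqrt{8M^2|v(w)|^2y}+16M^2y/3\le|v(w)|^2/16+40M^2y .$$
A union bound with weights $e^{-K(w)}$ gives a variable $\xi\ge0$, with conditional mean at most 1, such that
$$\eta_w\le|v(w)|^2/8+40M^2\{K(w)+\xi\}\quad\text{for all }w .$$

By definition, $\Delta(w,w^*)=v(w)^\top u+v(w)^\top x(w)/2-\eta_w$. Also $v^\top x\ge|v|^2$ and $v^\top u\ge-|v|^2/8-2|u|^2$. With $\Xi=2|u|^2+40M^2\xi+\lambda K(w^*)$, it follows that
$$\Delta(w,w^*)+\lambda K(w)-\lambda K(w^*)\ge|v(w)|^2/4+K(w)-\Xi\quad\text{for all }w.\tag{S9}$$

Since $\Delta$ is antisymmetric, (S9) shows that the maximum in (3) is at most $\Xi$ at $w^*$. It is therefore at most $\Xi$ at $\hat w$. Applying (S9) to $\hat w$ gives
$$|v(\hat w)|^2/4+K(\hat w)\le2\Xi\quad\text{on }\mathcal E.\tag{S10}$$

**Step 3: the fit on a new study.** Define
$$\varphi_{t,j}(w)=\min\big[m|P_n\{(w-w^*)r_{t,j}\}|^2,\,1\big],\qquad N(w)=\sum_{t=0}^{k-1}\sum_j\Pi(j)\varphi_{t,j}(w).$$
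Then $|v(w)|^2=\sum_l\varphi_{l-1,J_l}(w)$. The quantity $N(w)$ is the sum of the conditional means of these terms, given the EHR and the earlier studies.

Any $\varphi\in[0,1]$ satisfies $Ee^{-\varphi}\le e^{-E\varphi/2}$. Iterating gives $E\exp\{N(w)/2-|v(w)|^2\}\le1$. By Markov's inequality and a union bound,
$$\zeta=\max_w\{N(w)/2-|v(w)|^2-K(w)\}_+$$
satisfies $E\zeta\le1$. By (S10), $N(\hat w)\le16\Xi+2\zeta$ on $\mathcal E$.

From (2), $R=P_n(\hat wr_{t,J})-Qr_{t,J}$. Hence
$$\min(m|R|^2,1)\le2\varphi_{t,J}(\hat w)+2m|P_n(w^*r_{t,J})-Qr_{t,J}|^2 .$$
The pair $(t,J)$ is independent of the data, so averaging over it turns the first term into $2N(\hat w)/k$. Replacing $J$ by $J_{t+1}$ shows that the second term has mean $2E|u|^2/k$. With (S7) and the bound on $\Pr(\mathcal E^c)$, this proves $E\min(m|R|^2,1)\le C\epsilon_m$.

Write $g=\hat\beta F_t$. The projection description of ridge regression gives $P_n|g|^2+\|\hat\beta\|_F^2\le P_n|f_J|^2\le1$. Thus
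$$|g|\le\sqrt k,\qquad E\{|D_1g(A_1)|^2\mid\mathcal G\}\le2M^2\ \text{ on }\mathcal E.\tag{S11}$$
Chebyshev's inequality for $(Q_m-Q)g$ and Markov's inequality for $R$ give the tail bound in (a) when $x\ge2$. For $x<2$ it is trivial.

**Step 4: part (b).** Assumption 3 gives $\epsilon_m\to0$. By (a), Assumption 2 and Taylor's theorem,
$$\sqrt m(\hat\theta_J-\theta_J)=\sqrt m\,(Q_m-Q)\{\nabla H_J(Qf_J)^\top g\}+o_p(1).$$

By (S11), the summands are $O(\sqrt k)$ and have bounded second moment on $\mathcal E$. Their sample variance is therefore $V+O_p(\sqrt{k/m})$. Replacing the gradient by its value at $\hat\mu_J$ changes this by $O_p(m^{-1/2})$. Hence $\hat V-V=o_p(1)$.

If $V\ge\sqrt{k/m}$, the Berry–Esseen theorem puts the leading term within $O\{(k/m)^{1/4}\}$ of $N(0,V)$ in Kolmogorov distance, given $\mathcal G$. If $V<\sqrt{k/m}$, both the leading term and $N(0,V)$ tend to zero in probability. In either case the conditional coverage is
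$$\Pr\big\{|N(0,V)|\le z\sqrt{\max(V,V_0)}\ \big|\ V\big\}+o_p(1),$$
which proves (b). ∎

### S1.4 Proof of Theorem 3

**The construction.** Set
$$L=\min\{k,\lfloor\log_2(d/4k)\rfloor\},\quad B=\lceil2k/L\rceil,\quad s'=\min(s-1,B),\quad a=\frac1{4\sqrt{s'L}}.$$
The list has $BL\in[2k,3k]$ studies, arranged in $B$ blocks of length $L$.

Under $P$, let $T$ be a fair binary variable and let the $U_j$ be fair signs, all independent. Set $Y_j(1)=U_j$ and $Y_j(0)=-U_j$. The record consists of $T$ and all the observed $Y_j$, and $O_j=(T,Y_j)$. Thus $U_j=(2T-1)Y_j$ is a function of $O_j$, and $\theta_j=2QU_j$.

For each block and each sign vector $\varsigma\in\{\pm1\}^L$, include the predictor $L^{-1}\sum_{j\in\text{block}}\varsigma_jU_j$. There are $B2^L\le d/2$ of these. Add the intercept, and pad with zeros to length $d$.

Choose $s'$ active blocks uniformly at random, and give their studies independent fair signs $\varsigma_j$. Let $S=\sum_{j\text{ active}}\varsigma_jU_j$, and put
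$$w_0=\psi(aS),\qquad\psi(x)=\min(M,\rho+c_0e^x).$$
By continuity, choose $c_0$ so that $Pw_0=1$. It does not depend on the active blocks or the signs.

Since $Pe^{aS}\le e^{1/32}$ and $\rho\le1/2$, we have $c_0\ge0.48$. Since $P(S\ge0)\ge1/2$, we have $c_0<2$. The coefficients $\log c_0$ and $aL$ are at most $m$ in absolute value, so (4) holds. Under $Q=w_0P$, the treatment remains independent of the potential outcomes.

**The size of the effects.** Fix an active $j$, and let $S'=S-\varsigma_jU_j$. By Chebyshev's inequality, $|aS'|\le1/2$ with $P$-probability at least $3/4$. On that event the truncation is inactive, since $\rho+c_0e^{3/4}<5$. As $\psi$ is nondecreasing,
$$b:=Q(\varsigma_jU_j)=\tfrac12P\{\psi(aS'+a)-\psi(aS'-a)\}\ge\tfrac34c_0e^{-1/2}\sinh a\ge a/5 .$$
Hence $\theta_j=2\varsigma_jb$, where $b$ does not depend on the signs and $2b\ge1/(10\sqrt{s\log_2d})$.

The same event shows that each cell of $(T,Y_j)$ has $Q$-probability at least $\frac14\cdot\frac34c_0e^{-3/4}>1/25$. For an inactive study, each cell has probability $1/4$.

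**The signs are hidden.** The law $P$ is the same in all these populations, so the questionnaire is independent of the active blocks and the signs. It omits at least half of the list. Thus $J$ is active and unsurveyed with probability at least $s'/(2B)$.

For such a $J$, the law of the surveyed variables does not depend on $\varsigma_J$. Indeed, the symmetric variable $U_J$ is integrated out of their density. Conditionally on everything except $\varsigma_J$, the two values $\theta_J=\pm2b$ are equally likely. Any estimator therefore errs by at least $2b$ with conditional probability at least $1/2$.

The average error probability is at least
$$\frac{s'}{4B}\ge\frac14\min\Big\{1,\frac{(s-1)L}{3k}\Big\}\ge\frac1{12}\min\Big\{1,\frac{(s-1)\lfloor\log_2(d/4k)\rfloor}k\Big\}.$$
Some choice of active blocks and signs attains at least this average. ∎
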